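# Over-relaxation of ILU multisplitting methods for H-matrices: mesh-independent ranges and an exact threshold

Claude

*Autonomous unpublished manuscript*

**MSC:** 65F10, 65F08

**Keywords:** Multisplitting; H-matrix; ILU factorization; Over-relaxation

**Abstract.** The standard H-matrix theory of ILU multisplittings requires inner parameters below $2/(1+\rho)$, where $\rho$ is the Jacobi radius of the comparison matrix. This bound tends to 1 under mesh refinement. We show that it is not the true limit when the processors share one ILU splitting that discards only fill. For an H-matrix scaled to be diagonally dominant by rows and columns, the range extends to $1+(1-\alpha)(1-\beta)$, where $\alpha,\beta$ are norms of the comparison factors. This holds for arbitrary weights with one inner step, and for scalar weights with any numbers of inner steps. For naturally ordered ILU(0) and scalar weights, we find the exact threshold over all complex matrices dominated by the discrete Laplacian, in every dimension $d\ge2$. For five-point matrices it is $(10-3\sqrt2)/4=1.4393\ldots$; over real matrices it lies between $1.624$ and $1.657$.

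## 1. Introduction

Let

$$Ax=b \tag{1.1}$$

be a linear system in which $A\in\mathbb C^{n\times n}$ is an H-matrix. Multisplitting methods for (1.1) originate with O'Leary and White [2]. Relaxed and nonstationary versions were analyzed by Frommer and Mayer [3] and by Mas et al. [4], and Yun [5] treated ILU splittings. Cheng, Huang, Jing and Zhang [1] gave each of the $K$ splittings its own parameter $\omega_k$ and kept an outer parameter $\omega$. Their Theorem 3.3 assumes

$$0<\omega_k<\frac{2}{1+\rho},\qquad \rho=\rho(|D|^{-1}|D-A|),\quad D=\operatorname{diag}(A). \tag{1.2}$$

For elliptic problems with mesh size $h$, this bound is $1+O(h^2)$. Yet the preconditioning experiments in [1], where all processors use the same ILU(0) splitting, work best near $\omega_k=1.5$.

For the Jacobi splitting of the five-point Laplacian, (1.2) is exact. One might therefore expect (1.2) to be the price of knowing only the moduli of the entries. This suggests a question: *how far can an ILU splitting be over-relaxed when only those moduli are known?*

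Neumaier and Varga [6] answered the analogous question for SSOR, whose range also shrinks to $(0,1]$ as $\rho\to1$. For incomplete factorizations, upper eigenvalue bounds for Stieltjes matrices [7,8] and Fourier analysis of model problems [9] give information on over-relaxation. They rely on symmetry or constant coefficients. We know of no earlier mesh-independent over-relaxation range for ILU that holds for all signs and phases of the entries.

In this paper we obtain such ranges, always for a splitting common to all processors.

- For general H-matrices and zero patterns that discard only fill, we prove a bound in terms of the comparison factors (Theorem 3.2). With one inner step, it allows arbitrary weights and gives each processor its own bound.
- For naturally ordered ILU(0) of complex matrices dominated by the $d$-dimensional Laplacian, $d\ge2$, the exact threshold for scalar weights is
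$$\hat\omega(d)=1+\frac{1+1/d}{2(1+q)},\qquad q=\sqrt{1-1/d} \tag{1.3}$$
(Theorem 3.4). For real five-point matrices of this class, it exceeds $1.624$ (Theorem 3.5).
- On the five-point class, a small mesh-independent over-relaxation remains possible when the weights and the inner iteration counts are both arbitrary (Theorem 3.6).

Section 2 fixes the notation and the algorithm. Section 3 contains the convergence results, Section 4 evaluates the bounds, and Section 5 concludes.

## 2. Notation and preliminaries

Inequalities and absolute values of matrices are entrywise, $e=(1,\dots,1)^T$, and $\|\cdot\|$ is the Euclidean norm. The comparison matrix $\langle A\rangle$ has diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$. We call $A$ an H-matrix if $\langle A\rangle$ is a nonsingular M-matrix.

Let $Q$ be a set of off-diagonal positions. The ILU splitting with zero pattern $Q$ is

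$$A=M-N,\qquad M=(I-L)P(I-U),\qquad P=\operatorname{diag}(p_m).$$

Here $L$ is strictly lower triangular, $U$ is strictly upper triangular, both vanish on $Q$, and $N$ vanishes outside $Q$. The splitting *discards only fill* if $a_{ij}=0$ on $Q$. In that case

$$n_{ij}=\sum_m l_{im}p_mu_{mj},\qquad (i,j)\in Q. \tag{2.1}$$

Put $T=M^{-1}N$ and $R_\tau=(1-\tau)I+\tau T$. A tilde marks the corresponding object for $\langle A\rangle$.

**Lemma 2.1** ([10–12]). *For an H-matrix $A$, both ILU splittings exist, and*

$$|p_m|\ge\tilde p_m>0,\quad |l_{im}p_m|\le\tilde l_{im}\tilde p_m,\quad |u_{mj}|\le\tilde u_{mj},\quad |N|\le\tilde N,\quad |T|\le\tilde T,\quad \rho(\tilde T)<1.$$

The weights $E_1,\dots,E_K$ are nonnegative diagonal matrices with sum $I$. They are *scalar* if each is a multiple of $I$. All relaxation parameters are positive, and $s(k,i)\ge1$.

**Algorithm 2.1** ([1, Algorithm 2.3], with a common splitting).

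> Given $x^{(0)}$, for $i=1,2,\dots$
>
> For $k=1,\dots,K$, set $y^{(k,0)}=x^{(i-1)}$ and compute
>
> $\qquad y^{(k,j)}=y^{(k,j-1)}+\omega_kM^{-1}(b-Ay^{(k,j-1)}),\quad j=1,\dots,s(k,i).$
>
> Set $x^{(i)}=\omega\sum_kE_ky^{(k,s(k,i))}+(1-\omega)x^{(i-1)}$.

Step $i$ multiplies the error by

$$H_i=\omega\sum_{k=1}^K E_kR_{\omega_k}^{s(k,i)}+(1-\omega)I .$$

Convergence means convergence for every $x^{(0)}$.

**Definition 2.1.** The *critical parameter* of the splitting is

$$\omega^*(A)=2+2\min\{\operatorname{Re}\vartheta:\ \vartheta\text{ is an eigenvalue of }A^{-1}N\}.$$

**Lemma 2.2.** *For $\tau>0$, we have $\rho(R_\tau)<1$ if and only if $\tau<\omega^*(A)$. If the weights are scalar, $\omega\le1$ and all $\omega_k<\omega^*(A)$, then Algorithm 2.1 converges for all $s(k,i)$.*

**Proof.** The eigenvalues of $R_\tau$ are $1-\tau/(1+\vartheta)$, which gives the first claim. Choose a basis in which $T$ is triangular with sufficiently small off-diagonal entries. In the associated maximum norm, all $R_{\omega_k}$ have norm at most some $c<1$. Hence every $H_i$ has norm at most $1-\omega+\omega c<1$. □

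**Definition 2.2.** For $d\ge2$, the class $\mathcal G_d$ consists of the complex matrices $A=I-B$ with the following properties. They are indexed by a finite set $V\subset\mathbb Z^d$ in lexicographic order, $b_{uv}=0$ unless $u,v$ are nearest neighbours, and $|b_{uv}|\le1/(2d)$. We use the ILU(0) splitting, for which $Q$ consists of all pairs of distinct non-neighbours.

These are H-matrices, with arbitrary variable coefficients within the stated bound. Taking all neighbour entries equal to $1/(2d)$ gives a matrix $B_0$, and $A_0=I-B_0$ is the normalized Dirichlet Laplacian on $V$.

## 3. Convergence behaviors under over-relaxation

### 3.1. General H-matrices

Suppose that the splitting discards only fill. Define

$$\alpha_m=\sum_j\tilde u_{mj},\qquad \beta_m=\sum_i\tilde l_{im},\qquad \delta_{im}=\sum_{j:(i,j)\in Q}\tilde u_{mj},\qquad \varepsilon_{mj}=\sum_{i:(i,j)\in Q}\tilde l_{im}.$$

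Let $\alpha=\max_m\alpha_m$ and $\beta=\max_m\beta_m$. We assume

$$\langle A\rangle e\ge0,\qquad \langle A\rangle^Te\ge0,\qquad \alpha<1,\qquad\beta<1. \tag{3.1}$$

**Remark 3.1.** Every H-matrix can be scaled to satisfy (3.1). Replace $A$ by $D_1AD_2$, where $D_1=\operatorname{diag}(\langle A\rangle^{-T}e)$ and $D_2=\operatorname{diag}(\langle A\rangle^{-1}e)$. This replaces $H_i$ by $D_2^{-1}H_iD_2$ and makes the first two inequalities strict. Then $(I-\tilde U)e=\tilde P^{-1}(I-\tilde L)^{-1}\tilde Me>0$, so $\alpha<1$. Likewise $\beta<1$.

Write $\hat\alpha_m=1-\alpha_m$ and $\hat\beta_m=1-\beta_m$. Set

$$\alpha_m'=\max\{\delta_{im}:\tilde l_{im}\ne0\}\le\alpha_m,\qquad \beta_m'=\max\{\varepsilon_{mj}:\tilde u_{mj}\ne0\}\le\beta_m,$$

with an empty maximum equal to 0. Finally, put

$$\phi_m=\left(1+\frac{\alpha_m'}{\hat\alpha_m}+\frac{\beta_m'}{\hat\alpha_m\hat\beta_m}\right)^{-1}\ge\hat\alpha_m\hat\beta_m,\qquad \theta_j=\min\{\phi_m:\tilde u_{mj}\ne0\}, \tag{3.2}$$

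with an empty minimum equal to 1.

The next result says that $T$ is an averaged operator, in the sense of [13], for a diagonal seminorm.

**Theorem 3.1.** *Let $A$ be an H-matrix whose ILU splitting discards only fill and satisfies (3.1). Let $\nu=\tilde N^Te$. Then, for all $x\in\mathbb C^n$ and $z=Tx$,*

$$\sum_j\nu_j|z_j|^2+\sum_j\nu_j\theta_j|z_j-x_j|^2\le\sum_j\nu_j|x_j|^2. \tag{3.3}$$

**Proof.** We use the following consequence of the variance identity. If $c_0>0$, $c_j\ge0$ and $c=c_0+\sum_{j\geq1} c_j$, then

$$\frac1c\Big|c_0\eta+\sum_{j\ge1}c_j\xi_j\Big|^2\le c_0|\eta|^2+\sum_{j\ge1}c_j\Big(|\xi_j|^2-\frac{c_0}{c}|\xi_j-\eta|^2\Big). \tag{3.4}$$

Write $u_{mj}=\tilde u_{mj}\zeta_{mj}$ with $|\zeta_{mj}|\le1$, and write $((I-U)z)_m=\hat\alpha_m\eta_m$. By (2.1), the equation $Mz=Nx$ becomes

$$z_m=\hat\alpha_m\eta_m+\sum_j\tilde u_{mj}\zeta_{mj}z_j,\qquad p_i\hat\alpha_i\eta_i=\sum_ml_{im}p_mw_{im},$$

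where

$$w_{im}=\hat\alpha_m\eta_m+\sum_{j:(i,j)\in Q}\tilde u_{mj}\zeta_{mj}x_j.$$

Row $i$ of $\tilde Me\ge\tilde Ne$ reads $\sum_m\tilde l_{im}\tilde p_m(\hat\alpha_m+\delta_{im})\le\tilde p_i\hat\alpha_i$. Lemma 2.1 and the Cauchy–Schwarz inequality therefore give

$$\tilde p_i\hat\alpha_i|\eta_i|^2\le\sum_m\tilde l_{im}\tilde p_m\frac{|w_{im}|^2}{\hat\alpha_m+\delta_{im}}.$$

Apply (3.4) to $w_{im}$ and sum over $i$. With $\chi_m=\hat\alpha_m/(\hat\alpha_m+\alpha'_m)$, we obtain

$$\sum_m\tilde p_m\hat\alpha_m\hat\beta_m|\eta_m|^2\le\sum_{m,j}\tilde p_m\tilde u_{mj}\varepsilon_{mj}\big(|\zeta_{mj}x_j|^2-\chi_m|\zeta_{mj}x_j-\eta_m|^2\big).$$

Next apply (3.4) to $z_m$, multiply by $\tilde p_m\hat\beta_m$, sum over $m$, and insert the last inequality. This yields

$$\sum_m\tilde p_m\hat\beta_m|z_m|^2\le\sum_{m,j}\tilde p_m\tilde u_{mj}\Gamma_{mj}, \tag{3.5}$$

where

$$\Gamma_{mj}=|\zeta_{mj}|^2\big(\hat\beta_m|z_j|^2+\varepsilon_{mj}|x_j|^2\big)-\hat\alpha_m\hat\beta_m|\zeta_{mj}z_j-\eta_m|^2-\varepsilon_{mj}\chi_m|\zeta_{mj}x_j-\eta_m|^2 .$$

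Let $\tilde u_{mj}\ne0$. The inequality $c_1|u|^2+c_2|v|^2\ge\frac{c_1c_2}{c_1+c_2}|u-v|^2$ and (3.2) show that

$$\hat\alpha_m\hat\beta_m|u|^2+\varepsilon_{mj}\chi_m|v|^2\ge\varepsilon_{mj}\theta_j|u-v|^2\qquad(u,v\in\mathbb C).$$

Consequently

$$\Gamma_{mj}\le|\zeta_{mj}|^2\big(\hat\beta_m|z_j|^2+\varepsilon_{mj}|x_j|^2-\varepsilon_{mj}\theta_j|z_j-x_j|^2\big).$$

The same inequality with $(u,v)=(z_j,x_j)$ shows that the bracket is nonnegative. We may therefore replace $|\zeta_{mj}|^2$ by 1. Substitution into (3.5) gives (3.3), because

$$\sum_m\tilde p_m\tilde u_{mj}\varepsilon_{mj}=\nu_j,\qquad \tilde p_j\hat\beta_j-\sum_m\hat\beta_m\tilde p_m\tilde u_{mj}=(\tilde M^Te)_j\ge\nu_j.\qquad\square$$

**Theorem 3.2.** *Under the assumptions of Theorem 3.1, the following hold.*

1. *Let $s(k,i)=1$, let the weights be arbitrary, and put $\Omega=\omega\sum_k\omega_kE_k$. Algorithm 2.1 converges if $\Omega_{jj}<1+\theta_j$ for all $j$. In particular, it suffices that each $k$ satisfies $\omega\omega_k<1+\min\{\theta_j:(E_k)_{jj}>0\}$.*
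2. *We have $\omega^*(A)\ge1+\min_m\phi_m\ge1+(1-\alpha)(1-\beta)$.*

**Proof.** In (1) the iteration matrix is $H=I-\Omega(I-T)$. With $z=Tx$,

$$|(Hx)_j|^2-|x_j|^2=\Omega_{jj}\big(|z_j|^2-|x_j|^2+(\Omega_{jj}-1)|z_j-x_j|^2\big).$$

Hence (3.3) implies

$$\sum_j\frac{\nu_j}{\Omega_{jj}}\big(|(Hx)_j|^2-|x_j|^2\big)\le-\sum_j\nu_j(1+\theta_j-\Omega_{jj})|z_j-x_j|^2 .$$

Suppose that $Hx=\lambda x$ with $x\ne0$ and $|\lambda|\ge1$. Then $z_j=x_j$ whenever $\nu_j>0$. Since $I-H=\Omega M^{-1}A$ is nonsingular, $\lambda\ne1$. Thus $x_j=0$ whenever $\nu_j>0$.

The remaining columns of $N$ vanish, so $z=0$. Then $\lambda=1-\Omega_{jj}$ for some $j$, which contradicts $0<\Omega_{jj}<2$. This proves (1). Taking $\Omega=\tau I$ proves (2). □

**Corollary 3.3.** *Let $A\in\mathcal G_d$ and $s(k,i)=1$. Algorithm 2.1 converges for arbitrary weights if*

$$\omega\omega_k<1+\frac1{2(1+q)},\qquad k=1,\dots,K.$$

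**Proof.** Induction in the pivot recurrence gives $\tilde p_m\ge(1+q)/2$. The entries of $\tilde L$ and $\tilde U$ are therefore at most $1/(d(1+q))$. Hence $\alpha,\beta\le1/(1+q)$ and $\alpha'_m,\beta'_m\le q^2/(1+q)$. By (3.2), $1/\phi_m\le2(1+q)$. □

**Remark 3.2.** The restriction to fill cannot be removed. The Jacobi splitting is the ILU splitting in which $Q$ contains every off-diagonal position. It has $\alpha=\beta=0$, but its critical parameter for $A_0$ is $2/(1+\rho)$.

### 3.2. The exact threshold for ILU(0)

Theorem 3.2 does not exploit the growth of the pivots caused by unfavourable phases. To capture this effect, we expand the pivots themselves.

For $A\in\mathcal G_d$, write $B=\frac1{2d}\sum_{i=1}^d(X_i+Y_i)$. Here $X_i$ couples a point to its predecessor in direction $i$, and $Y_i$ couples it to its successor. These $2d$ matrices are contractions. We call them *letters* and call their products *words*.

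With $G=P^{-1}$, the ILU(0) recurrences are

$$G=I+\frac1{4d^2}\sum_iX_iGY_iG,\qquad N=\frac1{4d^2}\sum_{i\ne j}X_iGY_j .$$

The first equation determines the diagonal entries of $G$ successively. It is solved by $G=\sum_{l\ge0} G_l$, where

$$G_0=I,\qquad G_{l+1}=\frac1{4d^2}\sum_i\sum_{j=0}^lX_iG_jY_iG_{l-j}.$$

Indeed, $G_l$ is $(2d)^{-2l}$ times a sum of $d^l\,\mathrm{Cat}_l$ words, where $\mathrm{Cat}_l$ is the Catalan number. The series therefore converges absolutely. It follows that

$$N=\sum_{m=2,4,\dots}c_mW_m,\qquad \psi(z):=\sum_mc_mz^m=\frac{d-1}2\Big(1-\sqrt{1-z^2/d}\Big), \tag{3.6}$$

where $c_m>0$ and $W_m$ is the mean of a family of words of length $m$.

Each of these words starts with an $X$ and contains $m/2$ letters of each type. The family is invariant under permutations of the directions. Thus all $2d$ letters occur equally often in it. We record

$$c_2=\frac{q^2}4,\qquad r:=\psi(1)=\frac{q^2}{2(1+q)},\qquad f:=\psi'(1)=\frac q2,\qquad \hat\omega(d)=2+r-2f. \tag{3.7}$$

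**Lemma 3.1.** *Let $A\in\mathcal G_d$ and $\|x\|=1$. Put $a=x^*Ax$, $t=|a|$, $\sigma=1-|1-a|^2$ and*

$$S_m=2\operatorname{Re}(\bar a\,x^*W_mx)+(2m-1)t^2 .$$

*Then $\sigma>0$, and for even $m\geq2$:*

$$\text{(a) } S_2\ge\sigma(1-t)^2+t^4,\qquad \text{(b) } S_m\ge-(m-2)\sigma,\qquad \text{(c) } S_m\ge(2m-1)t^2-2t.$$

**Proof.** Let $\gamma=x^*Bx=1-a$. Since $|\gamma|\le\rho(B_0)<1$, we have $\sigma>0$. Part (c) follows from $\|W_m\|\le1$.

For a letter $Z$, put $\sigma_Z=1-2\operatorname{Re}(\bar\gamma\,x^*Zx)+|\gamma|^2$. This number bounds both $\|(Z-\gamma I)x\|^2$ and $\|(Z-\gamma I)^*x\|^2$. Over the $2d$ letters, $x^*Zx$ has mean $\gamma$ and $\sigma_Z$ has mean $\sigma$.

The mean of $x^*(X_i-\gamma I)(Y_j-\gamma I)x$ over $i\ne j$ is $x^*W_2x-\gamma^2$. Hence $|x^*W_2x-\gamma^2|\le\sigma$. Using $2\operatorname{Re}a=\sigma+t^2$, we also find

$$2\operatorname{Re}(\bar a\gamma^2)+3t^2=\sigma(1+t^2)+t^4.$$

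These two facts give (a).

For (b), replacing $A$ by $A^*$ exchanges the two types of letters and replaces $W_m$ by $W_m^*$. It leaves $\sigma$ and $S_m$ unchanged. We may therefore assume that the mean of $\sigma_{X_i}$ over $i$ is at least $\sigma$.

For a word $Z_1\cdots Z_m$, put

$$y_j=(Z_1\cdots Z_j)^*x,\qquad y_0=x,\qquad \xi_j=y_j^*x,\qquad v_j=(Z_j-\gamma I)x.$$

Then $\xi_{j+1}-\xi_j=-a\xi_j+y_j^*v_{j+1}$. Summing over $j$ gives

$$\begin{aligned}2\operatorname{Re}(\bar a\xi_m)+(2m-1)t^2={}&\sigma+2\operatorname{Re}\Big(\bar a\sum_{j=1}^mx^*v_j\Big)\\&+\sum_{j=1}^{m-1}\Big[2t^2(1-\operatorname{Re}\xi_j)+2\operatorname{Re}\big(\bar a(y_j-x)^*v_{j+1}\big)\Big].\end{aligned}$$

Since $\|y_j-x\|^2\le2(1-\operatorname{Re}\xi_j)$, the $j$th bracket is at least $-\|v_{j+1}\|^2\ge-\sigma_{Z_{j+1}}$.

Now average over the words of $W_m$. The sum $\sum_jx^*v_j$ has mean zero. Every word starts with an $X$, so $\sum_{j=2}^m\sigma_{Z_j}$ has mean at most $(m-1)\sigma$. This proves (b). □

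**Theorem 3.4.** *For every $d\ge2$,*

$$\inf_{A\in\mathcal G_d}\omega^*(A)=\hat\omega(d).$$

*Thus Algorithm 2.1 converges for every $A\in\mathcal G_d$ and all $s(k,i)$ if the weights are scalar, $\omega\le1$ and all $\omega_k<\hat\omega(d)$. For every $\tau>\hat\omega(d)$, it fails to converge for some $A\in\mathcal G_d$ with $\omega_k=\tau$, $\omega=1$ and $s(k,i)=1$.*

**Proof.** *Lower bound.* We first show that $\sum_mc_mS_m\ge0$. If $t\ge2/7$, every term is nonnegative by (a) and (c). If $t<2/7$, then (a), (b) and (3.7) give

$$\sum_mc_mS_m\ge\sigma\Big(\frac{25}{49}c_2-(f-2r)\Big)=\sigma c_2\Big(\frac{25}{49}-\frac{2(1-q)}{q(1+q)}\Big)>0.$$

Here we used $q\ge1/\sqrt2$, which bounds the last fraction by $6\sqrt2-8<1/2$.

Now let $Nx=\vartheta Ax$ with $\|x\|=1$. Then $x^*Nx=\vartheta a$ and $t>0$, so

$$0\le\sum_mc_mS_m=(2\operatorname{Re}\vartheta+2f-r)t^2.$$

Hence $\omega^*(A)\ge2+r-2f=\hat\omega(d)$.

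*Upper bound.* Take $V=\{1,\dots,\ell\}^d$ with $\ell\ge2$. Let $A_z=I-zB_0$, where $|z|=1$ and $z\ne1$. These matrices are normal, but their ILU iteration matrices need not be. We therefore locate an eigenvalue by a perturbation argument.

By (3.6), the remainder of the splitting of $A_z$ is

$$N_z=\psi(z)I+F,\qquad F=\sum_mc_mz^m(W_m-I),$$

where $W_m$ is formed from the letters of $B_0$.

Let $\|x\|=1$ and $t=x^*A_0x$. The $2d$ nonnegative numbers $\operatorname{Re}x^*(I-Z)x$ have sum $2dt$. Thus $\|(I-Z)x\|^2\le4dt$ and $\|(I-Z)^*x\|^2\le4dt$ for each letter. In the notation of the previous proof, this gives $\|y_j-x\|\le j\sqrt{4dt}$. Averaging the identity $\xi_m-1=\sum_{j<m}y_j^*(Z_{j+1}-I)x$, we obtain

$$|x^*W_mx-1|\le mt+2dm(m-1)t\le2dm^2t.$$

The norm of a matrix is at most twice its numerical radius. Therefore

$$\|A_0^{-1/2}FA_0^{-1/2}\|\le C:=4d\sum_mm^2c_m<\infty, \tag{3.8}$$

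uniformly in $\ell$ and $z$.

The smallest eigenvalue of $A_0$ is $\epsilon=1-\cos(\pi/(\ell+1))$, and it is simple. All the others are at least $(1+2/d)\epsilon$. On the circle $|\mu|=(1+1/d)\epsilon$, we consequently have

$$\|(I-\mu A_0^{-1})^{-1}\|\le d+2. \tag{3.9}$$

Put $\kappa(\mu)=(1-z+z\mu)/(z\psi(z))$. Fix $z$ sufficiently close to 1, and then take $\ell$ large, so that $(d+2)C|\kappa(\mu)|<1$ on this circle. By (3.8) and (3.9),

$$\det\big(A_0-\mu I-s\kappa(\mu)F\big)$$

has no zero on the circle for $0\le s\le1$. At $s=0$ it has one zero inside. By the argument principle, it also has a zero $\mu_\ell$ inside at $s=1$.

For large $\ell$, the number $\vartheta_\ell=\psi(z)/(1-z+z\mu_\ell)$ is well defined, and

$$\vartheta_\ell A_z-N_z=z\vartheta_\ell\big(A_0-\mu_\ell I-\kappa(\mu_\ell)F\big).$$

Hence $\vartheta_\ell$ is an eigenvalue of $A_z^{-1}N_z$. As $\ell\to\infty$, it tends to $\psi(z)/(1-z)$. Finally, as $z\to1$ along the unit circle,

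$$\operatorname{Re}\frac{\psi(z)}{1-z}=\frac r2-\operatorname{Re}\frac{\psi(1)-\psi(z)}{1-z}\longrightarrow\frac r2-f .$$

This proves the upper bound. The statements about Algorithm 2.1 follow from Lemma 2.2. □

**Remark 3.3.** On $\mathcal G_d$ we have $(1-\alpha)(1-\beta)\ge q^2/(1+q)^2$. Both this number and $\hat\omega(d)-1$ tend to $1/4$ as $d\to\infty$. Hence the bound in Theorem 3.2(2) cannot be replaced by $1+c(1-\alpha)(1-\beta)$ for any $c>1$.

### 3.3. Further results for five-point matrices

The extremal matrices in Theorem 3.4 are complex. Real matrices admit a larger range.

**Theorem 3.5.** *The infimum $\omega_{\mathbb R}$ of $\omega^*(A)$ over the real matrices in $\mathcal G_2$ satisfies*

$$1.6245\ldots=\frac{6-\sqrt2+\sqrt{4\sqrt2-2}}4\le\omega_{\mathbb R}\le4(\sqrt2-1)=1.6568\ldots$$

**Proof.** Let $Nx=\vartheta Ax$ with $\|x\|=1$, and use the notation of Lemma 3.1. A pair of neighbours $u,v$ contributes

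$$(b_{uv}+b_{vu})\operatorname{Re}(\bar x_ux_v)+\mathrm i(b_{uv}-b_{vu})\operatorname{Im}(\bar x_ux_v)$$

to $\gamma=x^*Bx$. For real entries, $|b_{uv}+b_{vu}|+|b_{uv}-b_{vu}|\le1/2$. Summing over the pairs gives $|\operatorname{Re}\gamma|+|\operatorname{Im}\gamma|\le1$. Hence $|\operatorname{Im}a|\le\operatorname{Re}a$, and so $\sigma\ge\sqrt2\,t-t^2$.

For $d=2$ we have $c_2=1/8$ and $16(r-c_2)=6-4\sqrt2$. Using Lemma 3.1(a) for $m=2$ and $\|W_m\|\le1$ for $m\ge4$, we obtain

$$16\operatorname{Re}\vartheta\ge\frac{S_2}{t^2}-3-\frac{6-4\sqrt2}{t}\ge\frac{5\sqrt2-6}{t}+(2+\sqrt2)t-4-2\sqrt2 .$$

The first two terms on the right have sum at least $2\sqrt{4\sqrt2-2}$. This proves the lower bound.

The upper bound is the usual Fourier calculation for $A_0$ (cf. [9]). On an $\ell\times\ell$ square, $N$ is symmetric and $A_0$ is positive definite. Take $x_v=\ell^{-1}\exp(\mathrm i\varphi(v_1-v_2))$. By (3.6),

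$$\frac{x^*Nx}{x^*A_0x}\longrightarrow\frac{r\cos2\varphi}{1-\cos\varphi}\qquad(\ell\to\infty).$$

For $\cos\varphi=1-1/\sqrt2$, the limit is $2\sqrt2-3$. □

The last theorem permits arbitrary weights and arbitrary inner iteration counts together. Its constant is small and has not been optimized.

**Theorem 3.6.** *Let $A\in\mathcal G_2$, $\omega\le1$ and $\omega_k<1+1/808$ for all $k$. Then Algorithm 2.1 converges for all weights and all $s(k,i)$.*

**Proof.** Put $\epsilon=1/808$ and $\tau=1+\epsilon$. We first prove $\|R_\tau\|_\infty\le1$. Expand

$$T=\Big(I-\tfrac14G(Y_1+Y_2)\Big)^{-1}\Big(I-\tfrac14G(X_1+X_2)\Big)^{-1}GN$$

in words $w$, each with weight $4^{-|w|}$. Replacing every letter by 1 shows that the total weight is $gr/(1-g/2)^2=1$, where $g=2/(1+q)$.

Fix $o\in V$ and $\|x\|_\infty\le1$, and extend $B$ and $x$ by zero outside $V$. Then $(Tx)_o=\sum_w4^{-|w|}\mu_w$. Here $\mu_w$ is the product of the numbers $4b_{uv}$ along the path from $o$ described by $w$, multiplied by the value of $x$ at its end.

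Truncate this series at any length of at least five, and call the resulting polynomial $y$. It suffices to prove $|\tau y-\epsilon x_o|\le1$. By the maximum principle, we may treat all $4b_{uv}$ and $x_v$ as independent variables of modulus one. Since the retained weights have sum at most 1,

$$\sum_w4^{-|w|}|\mu_w-y|^2\le1-|y|^2. \tag{3.10}$$

The expansion contains the words

$$Y_1X_2X_1Y_2,\quad X_2X_1Y_2,\quad X_1Y_2,\quad Y_1X_2X_1X_1Y_2,\quad X_2Y_2X_1Y_2 .$$

Call their values $\mu_1,\dots,\mu_5$. Comparison of the five paths gives $\mu_1\mu_2\mu_3=x_o\mu_4\mu_5$. Therefore

$$|x_o-y|\le|\mu_1-y|+|\mu_2-\mu_4|+|\mu_3-\mu_5|\le\sum_{j=1}^5|\mu_j-y|.$$

The reciprocals of the five weights have sum $1616$. Exchanging the two directions gives five further words with the same property. The Cauchy–Schwarz inequality and (3.10) now give $|x_o-y|^2\le808(1-|y|^2)$. Hence

$$|\tau y-\epsilon x_o|^2=\tau|y|^2-\epsilon+\epsilon\tau|x_o-y|^2\le1,$$

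which proves $\|R_\tau\|_\infty\le1$. The expansion also gives $\|T\|_\infty\le1$.

Choose $\tau'\in(1,\tau)$ with $\tau'\ge\max_k\omega_k$. For some $c\in(0,1)$,

$$|R_{\tau'}|\le S:=c|R_\tau|+(1-c)|T|,\qquad Se\le e.$$

If $\rho(S)=1$, then $S$ has a stochastic principal submatrix. The same is then true of $|T|$, contrary to Lemma 2.1. Thus $\rho(S)<1$, and $Su<u$ for some $u>0$.

Each $R_{\omega_k}$ is a convex combination of $I$ and $R_{\tau'}$, with positive weight on $R_{\tau'}$. So there is $c'<1$ with $|R_{\omega_k}|u\le c'u$ for all $k$. It follows that $|H_i|u\le(1-\omega+\omega c')u$ for every $i$. □

## 4. Numerical examples

The numbers in this section are evaluations of proved bounds.

**Example 4.1.** For the five-point Laplacian on the unit square, (1.2) gives $1.0026$ at $h=1/31$ and $1.0007$ at $h=1/61$. Table 4.1 gives bounds valid on every finite grid, for $\omega=1$.

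**Table 4.1.** Admissible inner parameters for ILU(0), truncated to four decimals.

| Class | Arbitrary weights, $s(k,i)=1$ | Scalar weights, any $s(k,i)$ |
|---|---|---|
| $\mathcal G_2$ | 1.2928 | 1.4393 (exact threshold) |
| Real matrices in $\mathcal G_2$ | 1.2928 | 1.6245 |
| $\mathcal G_3$ | 1.2752 | 1.3670 (exact threshold) |

All inner parameters tested in [1] are at most $1.6$, so they lie in the range for real matrices in $\mathcal G_2$ with scalar weights. The convection–diffusion matrices of [1] need not belong to $\mathcal G_2$, however. The next example uses Theorem 3.2 instead.

**Example 4.2.** Discretize the first test equation of [1],

$$-\Delta u-10(x+y)u_x-10(x-y)u_y=g,$$

by central differences on the unit square, with $h\le1/31$. Normalize the matrix to $A=I-B$. The east and west entries of $4B$ are $1\pm5h(x+y)$, and the north and south entries are $1\pm5h(x-y)$. The row and column sums of $B$ are at most 1.

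The products $16b_{uv}b_{vu}$ are at most $(1-\frac52h^2)^2$ horizontally and $(1+\frac52h^2)^2$ vertically. Induction gives $4p_m\ge3.414$, and hence

$$\alpha\le\frac{2+10h}{3.414},\qquad\beta\le\frac2{3.414},\qquad\alpha_m'\le\frac{1+10h}{3.414},\qquad\beta_m'\le\frac{1+5h}{3.414}.$$

By Theorem 3.2, one inner step with arbitrary weights converges for $\omega\omega_k\le1.20$ at $h=1/31$, and for $\omega\omega_k\le1.24$ at $h=1/61$.

For comparison, all the products $16b_{uv}b_{vu}$ are at least $1-105h^2$. Pairing each closed walk with its reverse gives $\rho\ge\sqrt{1-105h^2}\cos\pi h$. The bound (1.2) is therefore below $1.032$ and $1.008$ on the two meshes.

## 5. Conclusion

When an ILU splitting discards only fill, its remainder consists of products of entries that also occur in the preconditioner. The phases of the two cannot be chosen independently, and this leaves room for over-relaxation even as $\rho\to1$. We quantified this effect for general H-matrices. For naturally ordered ILU(0) with scalar weights, we determined it exactly on the complex classes $\mathcal G_d$.

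Several cases remain open. On $\mathcal G_2$, the threshold for arbitrary weights and one inner step lies between $2-1/\sqrt2$ and $(10-3\sqrt2)/4$. The threshold for real matrices is known only within the bounds of Theorem 3.5, and the best constant in Theorem 3.6 is unknown. We have not treated processors that use different zero patterns.
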